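# A short proof of linear-time posterior computation for the isochore distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isochore distribution is the uniform prior on segmentations that respect given minimum segment lengths. Csűrös, Cheng, Grimm, Halawani and Landreau showed that, under this prior and with conditionally independent letters, the posterior probabilities of segment classes and segment boundaries can be computed with $O(nC)$ arithmetic operations for $n$ positions and $C$ classes. We give a short, self-contained proof that uses one recurrence and one product formula. It treats arbitrary class-dependent minimum lengths directly, and it allows zero letter probabilities as long as the observed sequence has positive probability.

## 1 Introduction

Consider an observed sequence $\mathbf x=x_1\cdots x_n$ in which every position belongs to one of $C$ hidden classes. The word $\mathbf z=z_1\cdots z_n$ of classes is a *segmentation*, and its maximal constant runs are its *segments*. Motivated by the isochores of vertebrate genomes, Csűrös et al. [1] prescribe a minimum segment length for each class and give the same prior probability to all segmentations that comply. Their main result [1, Theorem 3] is that the posterior class and boundary probabilities can be computed in $O(nC)$ time, however large the minimum lengths are. The goal of this paper is a simpler proof of that theorem.

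General methods do not state this bound. Minimum lengths can be imposed on a hidden Markov model by adding states [2, 3], but the running time then grows with those lengths. The standard algorithms for hidden semi-Markov models [4–7] take $O(nC(C+D))$ time, where $D$ is the largest permitted segment length, and here $D=n$. The only earlier proof of the $O(nC)$ bound that we know is the one in [1]. It is written out for a common even minimum length $m$, with a remark on unequal lengths. It finds the class probabilities by distinguishing positions within $m/2$ of the start of their segment, positions within $m/2$ of its end, and positions far from both. This takes a second pair of forward and backward tables and a sliding sum of boundary terms.

We show that this whole construction can be dropped. The joint posterior law of two adjacent classes is a matrix that agrees with a rank-one matrix off the diagonal. Only the diagonal is hard to compute, and it cancels when a row sum is subtracted from the corresponding column sum. That difference is the change in a class probability from one position to the next.

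The ingredients have precedents. Our recurrence (2) and product formula (3) are versions of Eq. (7b) and of the boundary factorization in [1]. Updating a state probability by the probabilities of entering and leaving the state is an idea from the semi-Markov literature; see Guédon [4], Yu and Kobayashi [5], and the survey [6]. Our contribution is the observation that these suffice, with no variable for the length of a segment or for a position within it. Everything we use is proved below.

### 1.1 Model and cost of computation

The hidden segmentation $\mathbf Z$ takes values in $\{1,\dots,C\}^n$. Given $\mathbf Z$, the letters $X_i$ are independent, and $X_i$ has the known distribution $p_{Z_i}$. We write $\xi_z(i)=p_z(x_i)$. We assume $\mathbb P\{\mathbf X=\mathbf x\}>0$, since otherwise there is no posterior. As in [1], an arithmetic operation or a table lookup takes unit time.

## 2 Isochore distribution

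Fix arbitrary positive integers $m_1,\dots,m_C$.

**Definition 1** ([1]). *A segmentation is* valid *if, for every $z$, each of its segments of class $z$ has length at least $m_z$. The* isochore distribution *is the uniform distribution on the valid segmentations of the positions $1..n$.*

We also consider segmentations $z_a\cdots z_b$ of subintervals $a..b$, each judged for validity as a word on its own. The *weight* of such a word is $\prod_{j=a}^b\xi_{z_j}(j)$. The empty word is valid and has weight 1. We say that it begins and ends with a dummy class $0$, and accordingly we put $Z_0=Z_{n+1}=0$.

Let $Q$ be the total weight of the valid segmentations of $1..n$. Our assumption gives $Q>0$. Since the prior is uniform, Bayes' rule yields

$$\mathbb P\{\mathbf Z=\mathbf z\mid\mathbf X=\mathbf x\}=\operatorname{weight}(\mathbf z)/Q\qquad\text{for valid }\mathbf z. \tag{1}$$

### 2.1 Weight of valid segmentations

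For $0\le i\le n$ and $0\le z\le C$, define

- $F_z(i)$, the total weight of the valid segmentations of $1..i$ that end with $z$;
- $B_z(i)$, the total weight of the valid segmentations of $i+1..n$ that begin with $z$.

Put $F(i)=\sum_{z=0}^C F_z(i)$ and $B(i)=\sum_{z=0}^C B_z(i)$, so that $Q=F(n)$.

By definition, $F_0(0)=1$ and $F_0(i)=0$ for $i>0$. For $z\ge1$ we have $F_z(i)=0$ when $i<m_z$, and otherwise

$$F_z(i)=\xi_z(i)\,F_z(i-1)+W_z(i)\,\bigl(F(i-m_z)-F_z(i-m_z)\bigr), \tag{2}$$

where $W_z(i)=\prod_{j=i-m_z+1}^{i}\xi_z(j)$.

To prove (2), look at the last segment. If it is longer than $m_z$, delete its last position, which leaves a valid segmentation of $1..i-1$ ending with $z$. If its length is exactly $m_z$, delete all of it, which leaves a valid segmentation of $1..i-m_z$ not ending with $z$. Both deletions are bijections onto the sets described, inverted by appending the deleted positions. The deleted parts have weights $\xi_z(i)$ and $W_z(i)$, which gives the two terms.

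### 2.2 Computing posteriors

For classes $y\ne z$ in $\{0,\dots,C\}$, the quantities to be computed are

$$q_z(i)=\mathbb P\{Z_i=z\mid\mathbf X=\mathbf x\},\qquad q_{y\to z}(i+1)=\mathbb P\{Z_i=y,\ Z_{i+1}=z\mid\mathbf X=\mathbf x\},$$

together with the probabilities that a segment of class $z\ge1$ starts at $i+1$ or ends at $i$:

$$q_{\to z}(i+1)=\sum_{y\ne z}q_{y\to z}(i+1),\qquad q_{z\to}(i)=\sum_{y\ne z}q_{z\to y}(i+1).$$

The sums include $y=0$, which accounts for the two ends of the sequence.

**Theorem 1.** *Suppose that $\mathbf Z$ has the isochore distribution in the model of §1.1, and let $0\le i\le n$. For distinct $y,z\in\{0,\dots,C\}$,*

$$q_{y\to z}(i+1)=F_y(i)\,B_z(i)/Q. \tag{3}$$

*For $1\le z\le C$,*

$$q_{\to z}(i+1)=\frac{\bigl(F(i)-F_z(i)\bigr)B_z(i)}{Q},\qquad q_{z\to}(i)=\frac{F_z(i)\bigl(B(i)-B_z(i)\bigr)}{Q}, \tag{4}$$

$$q_z(i+1)=q_z(i)+\frac{F(i)B_z(i)-F_z(i)B(i)}{Q}. \tag{5}$$

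*Proof.* Let $\mathbf u$ be a segmentation of $1..i$ ending with $y$, and let $\mathbf v$ be a segmentation of $i+1..n$ beginning with $z\ne y$. The segments of $\mathbf{uv}$ are those of $\mathbf u$ and those of $\mathbf v$. Hence $\mathbf{uv}$ is valid exactly when both parts are. Weights multiply, so summing (1) over all such valid pairs gives (3). Summing (3) over one of the two classes gives (4). Finally,

$$q_z(i+1)-q_{\to z}(i+1)=\mathbb P\{Z_i=Z_{i+1}=z\mid\mathbf X=\mathbf x\}=q_z(i)-q_{z\to}(i).$$

Substitute (4) in the two outer expressions. The terms $F_z(i)B_z(i)/Q$ cancel, and (5) remains. $\square$

## 3 Algorithm for posterior probabilities

The formulas are evaluated in four steps.

1. For each class $z\ge1$ with $m_z\le n$, slide a window of length $m_z$ along $\xi_z(1),\dots,\xi_z(n)$. Maintain the number of zeros in the window and the product of its nonzero entries. An entry that enters or leaves costs one counter update, multiplication or division. The value $W_z(i)$ is the maintained product if the counter is zero, and is $0$ otherwise.
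2. For $i=0,\dots,n$, compute every $F_z(i)$ from the initial values and (2), and store their sum $F(i)$. Set $Q=F(n)$.
3. Repeat steps 1 and 2 on $x_n\cdots x_1$. Reversal preserves validity and weight, so the entries with index $n-i$ in this run are $B_z(i)$ and $B(i)$.
4. For each $z\ge1$, start from $q_z(0)=0$ and evaluate (4) and (5) for $i=0,\dots,n$.

Every step uses a constant number of operations per pair $(i,z)$. This proves the main theorem of [1].

**Theorem 2.** *In the model of §1.1, let $\mathbf Z$ have the isochore distribution with arbitrary minimum lengths $m_1,\dots,m_C\ge1$. All posterior class probabilities $q_z(i)$ and boundary probabilities $q_{\to z}(i)$ and $q_{z\to}(i)$ can be computed in $O(nC)$ total time. Each $q_{y\to z}(i)$ is then available in $O(1)$ time from (3). The implied constants depend neither on the minimum lengths nor on the alphabet.*

The probabilities $q_{y\to z}(i)$ are left in product form, as they are in [1], because there are of the order of $nC^2$ of them.

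REMARK. The theorem concerns exact arithmetic, but the subtractions do not conceal large intermediate values. A concatenation of valid segmentations is valid, so $W_z(i)F(i-m_z)\le F_z(i)$ and $F(i)B(i)\le Q$. Thus no term of the expanded recurrence (2) exceeds its result, and every product in (4) and (5) lies in $[0,1]$ after division by $Q$. Very small posteriors may still lose relative accuracy in floating point.

### 3.1 Computing the best segmentation

For completeness we include the companion result [1, Theorem 1], that a most probable segmentation can be found in $O(nC)$ time. The recurrence is the one used there, which extends [8], and Theorem 2 does not depend on it.

Let $V_z(i)$ be the largest of the weights summed in $F_z(i)$, or $0$ if there are none, and let $V(i)=\max_{0\le z\le C}V_z(i)$. The initial values are the same as for $F_z(i)$. For $z\ge1$ and $i\ge m_z$, the two cases of §2.1 give

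$$V_z(i)=\max\bigl\{\xi_z(i)V_z(i-1),\ W_z(i)V(i-m_z)\bigr\}.$$

Class $z$ need not be excluded from the second term, because appending $m_z$ copies of $z$ to any valid segmentation gives a valid one ending with $z$. The table takes $O(nC)$ time. Tracing back from $V(n)>0$ visits only positive entries and produces a valid segmentation of maximum weight, which is most probable by (1).

## 4 Example

Take $n=3$, $C=2$, $m_1=1$, $m_2=2$, and a one-letter alphabet, so that all weights are 1. The algorithm gives $Q=4$ and the following values.

| $i$ | $F(i)$ | $F_2(i)$ | $B(i)$ | $B_2(i)$ | $F(i)B_2(i)-F_2(i)B(i)$ | $q_2(i+1)$ |
|---|---|---|---|---|---|---|
| 0 | 1 | 0 | 4 | 2 | 2 | 2/4 |
| 1 | 1 | 0 | 2 | 1 | 1 | 3/4 |
| 2 | 2 | 1 | 1 | 0 | −1 | 2/4 |

The last column agrees with a direct count over the four valid segmentations $111$, $122$, $221$ and $222$.

## 5 Conclusion

The $O(nC)$ bound follows from recurrence (2), run in both directions, and from the product formula (3). Several parts of the original proof are no longer needed:

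- the three-case decomposition of class membership [1, Theorem 2];
- the half-length tables $\lambda$ and $\varrho$, with their recurrences;
- the sliding sums $h$, with their special cases near the ends of the sequence;
- the prefix and suffix sums over classes, with their adaptation to unequal lengths.

The minimum lengths enter only through the computation of (2), and the formulas of Theorem 1 do not mention them. This is why odd and unequal lengths need no further argument.
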